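# A five-thirds law for weight matrix errors driven by mini-batch noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear teacher-student model with symmetric $N\times N$ weight matrices and Gaussian inputs, trained with mini-batch noise only. The error matrix shrinks during training, and we determine the shape of its spectrum in the limit of small learning rate or large batch size, taken at fixed $N$. The normalised error approaches, up to sign, a random matrix ensemble with no parameter other than $N$. We prove, with constants independent of $N$, that its $k$-th largest eigenvalue in modulus is of order $k^{-3/2}$ for $k$ up to a fixed fraction of $N$. In integrated form, this is a spectral density $|\lambda|^{-5/3}$. We also derive the analogue of Kolmogorov's four-fifths law, with its exact constant. For $N=2$ we solve the limiting dynamics and find an asymptotically log-normal level spacing in place of the Wigner surmise.

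## I. Introduction

Random matrix theory offers two rather different pictures of trained weight matrices. Empirical spectra often follow power laws [1]. On the other hand, Aarts, Lucini and Park [2] have argued that stochastic gradient descent (SGD) makes the eigenvalues perform Dyson Brownian motion [3]. This leads to the Wigner semicircle and surmise, with a variance proportional to the ratio of the learning rate $\alpha$ to the batch size $|\mathcal B|$.

One of their test cases is a linear teacher-student model with a symmetric teacher $V$ and student $W$. There the mini-batch noise vanishes as $W\to V$, and so they introduce additive noise by hand. However, the surmise and the semicircle describe the *shape* of a spectrum, and the mini-batch noise shrinks only as fast as the error $W-V$ itself. We therefore ask which shape the mini-batch noise produces on its own.

We show that it produces a power law. Take Gaussian inputs, normalise the error to unit Frobenius norm, and send $\alpha\to0$ or $|\mathcal B|\to\infty$ at fixed $N$. After a transient, its eigenvalues $\lambda_i$ satisfy

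$$
\big\langle\#\{i:|\lambda_i|\ge\eta\}\big\rangle\asymp\eta^{-2/3},
\qquad
\Big\langle\Big(\sum_i\frac{\lambda_i}{\lambda_i+\mathrm i\eta}\Big)^{3}\Big\rangle\simeq-\frac{3}{2\eta^{2}}
$$

for $N^{-3/2}\ll\eta\ll1$. The second relation holds after a time average or in the stationary state. Neither relation involves $\alpha$, $|\mathcal B|$, the teacher or the initialisation. They play the roles of Kolmogorov's five-thirds and four-fifths laws [4], and the second is likewise a flux identity. For a degenerate teacher $V=\kappa\mathbf 1$, they describe the eigenvalues of the student around $\kappa$.

Section II defines the dynamics. The results are stated and proved in Sec. III, which ends with the case $N=2$ simulated in Ref. [2]. Section IV lists open questions. The diffusion limit is treated in App. A and three moment estimates in App. B.

Heavy tails in SGD have been derived from multiplicative noise before [5, 6]. Those results concern rare large values of the iterate, with an exponent that depends on the hyperparameters, whereas ours concern the spectrum of a typical matrix. The Dyson picture has been developed for isotropic noise in Ref. [7] and for spectral transitions in Ref. [8]. Multiplicative noise is also known to reduce rank [9, 10]. Indeed, without the symmetry constraint our error would be a product of independent matrices and would become rank one [11, 12].

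The closest random matrix models are the Brownian motion of ellipsoids [11, 13], its infinite-particle limit in the complex case [14], and the matrix Kesten recursion [15], in which a positive source leads to inverse-Wishart laws. In our problem the source is generated by the dynamics and has a fluctuating sign. We use the link between Dyson gases and the complex Burgers equation, which is known from Refs. [16, 17]; the latter also draws an analogy with turbulence. We are not aware of an earlier occurrence of the two laws above in random matrix dynamics.

## II. Weight matrix dynamics without added noise

### A. Mini-batch updates

Let $V$ and $W$ be real symmetric $N\times N$ matrices, $N\ge2$. The loss on a standard Gaussian input $\mathbf x$ is $\frac12|(W-V)\mathbf x|^2$. Each step uses a fresh mini-batch, with empirical covariance $\hat C_n=|\mathcal B|^{-1}\sum_b\mathbf x_b\mathbf x_b^T$. We take the gradient within the space of symmetric matrices, so that $W$ stays symmetric.

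Write $\{A,B\}=AB+BA$ and let $0<\alpha<1$. The error $E=W-V$ obeys

$$
E_{n+1}=E_n-\frac\alpha2\{E_n,\hat C_n\}
=(1-\alpha)\Big[E_n+\frac{\sqrt\epsilon}{2}\{E_n,\xi_n\}\Big],\tag{1}
$$

where

$$
\xi_n=\sqrt{|\mathcal B|}\,(\mathbf 1-\hat C_n),\qquad
\epsilon=\frac{\alpha^2}{(1-\alpha)^2|\mathcal B|}.
$$

The factor $1-\alpha$ does not affect the shape. The noise $\xi_n$ is centred, with $\langle\xi_{ij}\xi_{kl}\rangle=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Let $G_t$ be the symmetric matrix Brownian motion with this covariance per unit time. For symmetric $A$ and $B$,

$$
dG\,A\,dG=(A+\mathbf 1\operatorname{tr}A)\,dt,\qquad
\operatorname{tr}(A\,dG)\operatorname{tr}(B\,dG)=2\operatorname{tr}(AB)\,dt.
$$

With $t=n\epsilon$, the continuum version of $(1-\alpha)^{-n}E_n$ and its shape are

$$
dY=\tfrac12\{Y,dG\},\qquad f_t=Y_t/\|Y_t\|,\qquad Y_0=E_0\neq0.\tag{2}
$$

Differentials are in the Itô sense and $\|\cdot\|$ is the Frobenius norm. For a scalar random variable we write $\|X\|_q=\langle|X|^q\rangle^{1/q}$. The constants $c,C>0$ are absolute unless they carry a subscript, and may change from line to line.

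The following statement, proved in App. A, connects Eq. (2) with the algorithm at all training times.

**Proposition 1.** *Fix $N$. The process $f_t$ has a stationary law $\nu_N$, invariant under $f\to-f$, such that for every even continuous function $g$ on the unit sphere:*

*(a) $\langle g(f_t)\rangle\to\int g\,d\nu_N$ as $t\to\infty$, uniformly in $E_0\ne0$;*

*(b) $\langle g(E_n/\|E_n\|)\rangle-\langle g(f_{n\epsilon})\rangle\to0$ as $\epsilon\to0$, uniformly in $n\ge0$ and $E_0\neq0$.*

For small $\alpha$ we have $t\simeq(n\alpha)\,\alpha/|\mathcal B|$. The ratio $\alpha/|\mathcal B|$ thus sets the speed at which the shape evolves, and drops out of the final ensemble.

### B. Eigenvalue dynamics

It is convenient to use $F=e^{-Nt/4}Y$, which has the same shape as $Y$ and satisfies

$$
dF=\tfrac12\{F,dG\}-\tfrac N4F\,dt.
$$

Let $x_i$ be its eigenvalues. In the eigenbasis, $dF_{ij}$ has variance $\frac14(x_i+x_j)^2(1+\delta_{ij})\,dt$. We insert $\frac14(x_i+x_j)^2=x_ix_j+\frac14(x_i-x_j)^2$ in Itô's formula. For $\varphi$ analytic near the real axis, this gives

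$$
\begin{aligned}
d\operatorname{tr}\varphi(F)={}&\operatorname{tr}\big(F\varphi'(F)\,dG\big)
+\frac12\sum_{i,j}x_ix_j\frac{\varphi'(x_i)-\varphi'(x_j)}{x_i-x_j}\,dt\\
&+\frac12\sum_ix_i^2\varphi''(x_i)\,dt-\frac14\operatorname{tr}F\sum_i\varphi'(x_i)\,dt,
\end{aligned}\tag{3}
$$

where the quotient means $\varphi''(x_i)$ if $x_i=x_j$. Away from collisions, this corresponds to

$$
dx_i=\sum_{j\ne i}\frac{x_ix_j}{x_i-x_j}\,dt-\frac14\operatorname{tr}F\,dt+\sqrt2\,x_i\,dB_i .
$$

Besides a Coulomb term and multiplicative noise, there is a drift common to all eigenvalues.

To isolate its effect, define

$$
d_th_{s,t}=\tfrac12\,dG_t\,h_{s,t}-\tfrac{N+1}{8}\,h_{s,t}\,dt,\qquad h_{s,s}=\mathbf 1 .
$$

For symmetric $A$, the congruence $H=h_{s,t}Ah_{s,t}^T$ satisfies

$$
dH=\tfrac12\{H,dG\}-\tfrac N4H\,dt+\tfrac14\mathbf 1\operatorname{tr}H\,dt.\tag{4}
$$

Hence $H$ obeys Eq. (3) without its last term.

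This suggests the exponent. During a time $\delta$, the common drift injects multiples of the identity with a total trace of order $\delta^{1/2}$ and random sign. In the same time, the congruence concentrates the injected matrix on about $1/\delta$ eigenvalues. These are then of size $\delta^{3/2}$. We now turn this heuristic into a proof.

## III. Universal spectrum

### A. Five-thirds law

Let $\lambda_i$ be the eigenvalues of $f_t$, and let $s_1\ge\dots\ge s_N$ be their absolute values.

**Theorem 1.** *For the diffusion (2), with any $N\ge2$, $Y_0\neq0$ and $t\ge3$:*

*(a) $\langle s_k\rangle\le Ck^{-3/2}$ for $1\le k\le N$.*

*(b) For each $0<p<1$ there is $c_p>0$, depending only on $p$, such that*
$$
\mathbb P\big(s_k\ge c_p\,k^{-3/2}\big)\ge p\qquad\text{for }1\le k\le c_pN.
$$

*(c) For $N^{-3/2}\le\eta\le c$,*
$$
c\,\eta^{-2/3}\le\big\langle\#\{i:|\lambda_i|\ge\eta\}\big\rangle\le C\eta^{-2/3}.
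$$

**Theorem 2.** *For the same diffusion, put $v=\sum_i\lambda_i/(\lambda_i+\mathrm i\eta)$. For $t\ge2$ and $N^{-3/2}\le\eta\le1$,*

$$
\left|\,\eta^2\int_t^{t+1}\langle v^3\rangle\,dt'+\frac32\,\right|
\le C\Big(\eta^{1/3}+\eta^{-1/3}N^{-1/2}\Big).
$$

The bounds are uniform in the initial condition, so both theorems hold for $\nu_N$, where the time integral can be dropped. Proposition 1(b) transfers the estimates for $\langle s_k\rangle$ and $\operatorname{Re}\langle v^3\rangle$ to SGD as $\epsilon\to0$.

The sign in Theorem 2 is informative. A spectrum symmetric about zero has $v>0$. Individual spectra are therefore unbalanced at every scale of the power-law range, although the ensemble $\nu_N$ is symmetric.

### B. Upper bound

We need three estimates, proved in App. B. In the first two we take $\|F_0\|=1$.

**Lemma 1.** *For $0\le t\le2$ and real $q$, $\langle\|F_t\|^q\rangle\le C_q$. For $1\le t\le2$ and $q\ge1$, $\|\operatorname{tr}F_t\|_q\le C_qN^{-1/2}$.*

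**Lemma 2.** *Let $1\le s<s+\delta\le2$ with $\delta\ge1/N$. The injected matrix $A=F_{s+\delta}-h_{s,s+\delta}F_sh_{s,s+\delta}^T$ satisfies*

$$
\langle\|A\|^2\rangle\le C\delta^2,\qquad\langle(\operatorname{tr}A)^2\rangle\le C\delta.\tag{5}
$$

**Lemma 3.** *Let $0<\delta\le1$, and let $A$ be a random symmetric matrix independent of $h=h_{s,s+\delta}$. For each integer $K\ge1$ we can write $hAh^T=L+R$, where $\operatorname{rank}L\le2K$ and*

$$
\langle\|R\|^2\rangle\le\frac{Ce^{-K\delta}}{K^2}
\left(\frac{\langle\|A\|^2\rangle}{\delta^2}+\frac{\langle(\operatorname{tr}A)^2\rangle}{\delta}\right).
$$

We decompose $F_2$ according to the age of each injection. Let $k=2^J\le N$. For $0\le j\le J$, put $\delta_j=2^{-j}$ and $t_j=2-\delta_j$, and let $t_{J+1}=2$. Define

$$
A_0=F_1,\qquad A_j=F_{t_j}-h_{t_{j-1},t_j}F_{t_{j-1}}h_{t_{j-1},t_j}^T\quad(1\le j\le J+1).
$$

Telescoping gives

$$
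F_2=\sum_{j=0}^{J}h_{t_j,2}\,A_j\,h_{t_j,2}^T+A_{J+1}.
$$

For $j\le J$, the matrix $A_j$ is independent of $h_{t_j,2}$ and satisfies Eq. (5) with $\delta=\delta_j$, by Lemmas 1 and 2. Also $\langle\|A_{J+1}\|^2\rangle\le C/k^2$.

Apply Lemma 3 to the $j$-th term with $K_j=\lceil k/\theta_j\rceil$, where $\theta_j=2^{(J-j)/2}$. Then $K_j\delta_j\ge\theta_j$ and $\sum_jK_j\le7k$. So there is a matrix $L$ of rank at most $14k$ with

$$
\langle\|F_2-L\|^2\rangle^{1/2}\le\frac Ck\Big(1+\sum_j\theta_je^{-\theta_j/2}\Big)\le\frac Ck.
$$

By the Eckart–Young theorem, the singular values of $F_2$ obey $k\,s_{15k}(F_2)^2\le\|F_2-L\|^2$ whenever $15k\le N$. Using monotonicity in the index, and Lemma 1 for indices below 15, we obtain

$$
\|s_i(F_2)\|_2\le C\,i^{-3/2}\qquad(1\le i\le N).\tag{6}
$$

Next introduce, for $y\ge1$, the smoothed counting function

$$
\mathcal N_F(y)=\sum_i\min\{1,y\,s_i(F)\}\le K+y\sum_{i>K}s_i(F).
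$$

By Eq. (6) and Chebyshev's inequality, $\mathbb P(\mathcal N_{F_2}>2K)\le Cy^2K^{-3}$ for all integers $K\ge1$. Hence $\|\mathcal N_{F_2}\|_{11/4}\le Cy^{2/3}$.

To normalise, note that $s_i(f)=s_i(F)/\|F\|$ and $\mathcal N_f\le\max\{1,\|F\|^{-1}\}\,\mathcal N_F$. Write $\mathcal N=\mathcal N_f$ and $\tau=\operatorname{tr}f$. Hölder's inequality and Lemma 1 yield

$$
\langle s_i\rangle\le Ci^{-3/2},\qquad
\|\mathcal N(y)\|_{5/2}\le Cy^{2/3},\qquad
\|\tau\|_q\le C_qN^{-1/2}.\tag{7}
$$

These bounds hold at $t=2$ for every initial condition. By the Markov property and linearity, they hold for all $t\ge2$. This proves Theorem 1(a).

### C. Burgers equation

Fix $1\le y\le N^{3/2}$ and put $z=\mathrm iy$, $k=y^{2/3}$ and $D=z\partial_z=y\partial_y$. For real $x$, define

$$
w=\frac{-zx}{1-zx},\qquad w_1=Dw=w(1-w),\qquad w_2=Dw_1=w_1(1-2w).
$$

Since $|1-w|\le1$ and $|1-2w|=1$, all three have modulus at most $\min\{1,y|x|\}$. We use the same letters for the corresponding matrix functions, and $v,v_1,v_2$ for their traces.

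First evaluate them on $F$. Equation (3) with $\varphi(x)=\log(1-zx)$ reads

$$
d\operatorname{tr}\log(1-zF)=\operatorname{tr}(w\,dG)
+\Big[-\tfrac12v^2-\tfrac12\operatorname{tr}w^2+\tfrac z4(N-v)\operatorname{tr}F\Big]dt.\tag{8}
$$

Apply $D$, and add $z$ times the equation $d\operatorname{tr}F=\operatorname{tr}(F\,dG)-\frac N4\operatorname{tr}F\,dt$. The terms proportional to $N$ cancel, leaving

$$
d(v+z\operatorname{tr}F)=\operatorname{tr}[(zF+w_1)\,dG]
-\Big[vv_1+\operatorname{tr}(ww_1)+\tfrac z4(v+v_1)\operatorname{tr}F\Big]dt.
$$

Passing from $F$ to $f$ amounts to replacing $z$ by $ze^{-\ell}$, where $\ell=\log\|F\|$. Equation (3) with $\varphi(x)=x^2$ gives

$$
d\ell=\operatorname{tr}(f^2dG)+\big(\tfrac12+\tfrac14\tau^2-2\operatorname{tr}f^4\big)dt.
$$

From now on all functions are evaluated on $f$, so that $v$ is the quantity in Theorem 2 with $\eta=1/y$. For $u=v+z\tau$, Itô's formula with $\partial_\ell=-D$ yields

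$$
du=-v\,Dv\,dt+\sqrt2\,z\,d\beta+b\,dt+\operatorname{tr}(m\,dG).\tag{9}
$$

Here $\sqrt2\,d\beta=\operatorname{tr}(f\,dG)$ defines a standard Brownian motion, because $\|f\|=1$. The remaining terms are

$$
\begin{aligned}
m={}&w_1-(v_1+z\tau)f^2,\\
b={}&-\operatorname{tr}(ww_1)-\tfrac14z\tau(v+v_1)
-(v_1+z\tau)\big(\tfrac12+\tfrac14\tau^2-2\operatorname{tr}f^4\big)\\
&+(v_2+z\tau)\operatorname{tr}f^4-2\operatorname{tr}[(zf+w_2)f^2].
\end{aligned}
$$

Since $|v|,|v_1|,|v_2|\le\mathcal N$, we have

$$
\|m\|\le2\mathcal N+y|\tau|,\qquad
|b|\le C\big[y+y|\tau|\mathcal N+(\mathcal N+y|\tau|)(1+\tau^2)\big].
$$

For $t\ge2$, Eq. (7) gives $y\|\tau\|_q\le C_qk\sqrt{k/N}$. With $\omega=k^{-1/2}+\sqrt{k/N}\le2$, Hölder's inequality then shows that

$$
\|u\|_2\le Ck,\qquad\langle\|m\|^2\rangle\le Ck^2,\qquad\|b\|_2\le C\omega k^2.\tag{10}
$$

For $1\ll k\ll N$, Eq. (9) is thus an inviscid Burgers equation in the variable $\log z$, forced by one Brownian motion, with controlled corrections.

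### D. Lower bound

The forcing in Eq. (9) prevents $u$ from being small. Let $t\ge3$, $0<a\le1/12$, and let $j$ be an integer with $1\le j\le a^{12}N$. Choose

$$
k=j/a^4\le a^8N,\qquad y=k^{3/2},\qquad\delta=a^4/k.
$$

Integrating Eq. (9) over $[t-\delta,t]$ gives

$$
u_t=u_{t-\delta}+\mathrm i\sqrt2\,y\,(\beta_t-\beta_{t-\delta})+R.
$$

By Eqs. (7) and (10), and since $k\ge a^{-4}$,

$$
\langle|R|\rangle\le C(k^2\delta+k\sqrt\delta)\le Ca^4k.
$$

The Gaussian term is independent of $u_{t-\delta}$ and has standard deviation $\sqrt2\,a^2k$. If $|u_t|\le a^3k$, then either $|R|>a^3k$, or the Gaussian lies in an interval of length $4a^3k$ determined by $u_{t-\delta}$. Therefore

$$
\mathbb P(|u_t|\le a^3k)\le Ca.
$$

Let $K=\lceil k/a^8\rceil$. By Eq. (7), both $y|\tau|$ and $y\sum_{i>K}s_i$ have mean at most $Ca^4k$. With probability at least $1-Ca$, they are below $a^3k/2$ and $a^3k/6$ respectively, and $|u_t|>a^3k$. On this event,

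$$
\tfrac12a^3k\le|v|\le\mathcal N\le j+yKs_j+\tfrac16a^3k.
$$

As $j\le a^3k/6$ and $K\le2k/a^8$, it follows that $s_j\ge a^{17}j^{-3/2}/12\ge a^{18}j^{-3/2}$. Choosing $a$ with $Ca\le1-p$ proves Theorem 1(b), with $c_p=a^{18}$.

For part (c), the number of eigenvalues with $|\lambda_i|\ge\eta$ is at most $\mathcal N(1/\eta)$, so Eq. (7) gives the upper bound. For the lower bound, take $j=\lfloor c_{1/2}\,\eta^{-2/3}\rfloor$. This lies between $1$ and $c_{1/2}N$ in the stated range, and part (b) gives $s_j\ge\eta$ with probability at least $1/2$. ∎

### E. Third moment

Theorem 2 is the energy balance of Eq. (9). By Itô's formula,

$$
\frac12\frac d{dt}\langle u^2\rangle
=-\langle u\,v\,Dv\rangle+\langle ub\rangle+\big\langle\operatorname{tr}(zf+m)^2\big\rangle .
$$

Integrate over $[t,t+1]$ with $t\ge2$, and recall that $y^2=k^3$. By Eq. (10), the left-hand side contributes $O(k^2)$, and

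$$
\langle ub\rangle=O(\omega k^3),\qquad
\big\langle\operatorname{tr}(zf+m)^2\big\rangle=-y^2+O(k^{5/2}).
$$

Replacing $u$ by $v$ in the cubic term costs at most $y\|\tau\|_5\|\mathcal N\|_{5/2}^2\le C\omega k^3$. Hence $M(y)=\int_t^{t+1}\langle v^3\rangle\,dt'$ satisfies

$$
\tfrac13\,yM'(y)=-y^2+O\big(y^{5/3}+y^{7/3}N^{-1/2}\big),\qquad1\le y\le N^{3/2}.
$$

At $y=1$ we have $|u|=\big|\sum_i\lambda_i^2/(1-\mathrm i\lambda_i)\big|\le1$. Thus $|v|\le1+|\tau|$ and $M(1)=O(1)$. Integrating in $y$ gives

$$
M(y)=-\tfrac32y^2+O\big(y^{5/3}+y^{7/3}N^{-1/2}\big),
$$

which is Theorem 2. ∎

### F. Two eigenvalues

For $N=2$ the ensemble is explicit. Let $T=\operatorname{tr}Y$, and let $S$ be the level spacing of $Y$.

**Theorem 3.** *Consider the diffusion (2) with $N=2$ and $Y_0\ne0$. After a random time of mean at most $3/2$, $\det Y_t$ is negative for ever. As $t\to\infty$,*

$$
\zeta_t=\frac{\operatorname{tr}Y_t}{2\sqrt{-\det Y_t}}
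$$

*converges in law to a standard normal variable $\zeta$. Moreover, $(\log S_t+t/2)/\sqrt t$ converges in law to a centred normal variable of variance $2-\langle(1+\zeta^2)^{-1}\rangle\approx1.34$.*

*Proof.* The trace $T$ has no drift. While $S>0$, the spacing has drift $T^2/(2S)$, and

$$
(dT)^2=(dS)^2=(T^2+S^2)\,dt,\qquad dT\,dS=2TS\,dt.
$$

While $\det Y>0$, the function $\chi=S^2/T^2=1-4\det Y/T^2$ is smooth and lies in $[0,1)$. Its drift is $2-4\chi+3\chi^2\ge2/3$, so the mean time to reach $\det Y\le0$ is at most $3/2$.

Furthermore,

$$
d\det Y=\det Y\operatorname{tr}dG-\tfrac14T^2dt.
$$

Hence $e^{2t-\operatorname{tr}G_t}\det Y_t$ is non-increasing. It decreases strictly when $\det Y=0$, because $T\neq0$ there. The determinant thus becomes negative and stays so.

From then on, Itô's formula gives

$$
d\zeta=\tfrac12\zeta(1-\zeta^2)\,dt+\sqrt{1+\zeta^2}\,dB.
$$

The generator is $\frac12e^{\zeta^2/2}\partial_\zeta\big[(1+\zeta^2)e^{-\zeta^2/2}\partial_\zeta\big]$. This non-degenerate diffusion is ergodic, with the standard normal as its invariant law.

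Finally, $\log S$ has constant drift $-1/2$ and quadratic variation rate $1+T^2/S^2=2-(1+\zeta^2)^{-1}$. The ergodic theorem and the martingale central limit theorem give the last claim. ∎

In the limiting dynamics, the two student eigenvalues therefore end up on opposite sides of a degenerate teacher eigenvalue. The spread of $\log S$ grows without bound, so no rescaling of $S$ converges to the Wigner surmise.

## IV. Summary and outlook

In the symmetric linear teacher-student model with Gaussian inputs, mini-batch noise continues to shape the error while the error decays. In the limit $\epsilon\to0$ at fixed $N$, it selects a single ensemble up to sign, whose spectrum obeys a five-thirds law and an asymptotically exact third-moment relation. The data contain no power law, and no additive noise is needed.

Our bounds are uniform in $N$ for the limiting diffusion. We have not determined how small $\epsilon$ must be in terms of $N$, and we make no claim for $N\to\infty$ at fixed $\epsilon$. It also remains open whether $k^{3/2}s_k$ converges in law for $1\ll k\ll N$, as Eq. (9) suggests. A further question is how weak additive noise turns this spectrum into the semicircle of Ref. [2].

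## Appendix A: Diffusion limit and limiting ensemble

We use the following result of Guivarc'h and Raugi [12, Part A, Theorem III.4.3]. Consider products of independent, identically distributed invertible linear maps. Suppose that the closed semigroup generated by their support

- preserves no finite union of proper non-zero subspaces, and
- contains a sequence which, after normalisation, tends to a map of rank one.

Then the induced chain on projective space has a unique stationary law. Expectations of continuous functions converge to their stationary values, uniformly in the starting point.

Let $\Phi_t$ be the invertible linear flow of Eq. (2) on symmetric matrices. In Stratonovich form, $dY=\frac12\{Y,\circ\,dG\}+\mathcal DY\,dt$ for a fixed linear map $\mathcal D$. By the support theorem [18], the support of $\Phi_1$ contains the time-one maps obtained by replacing $G$ with a smooth path.

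Concentrate the variation of that path near the final time. In the limit we obtain the maps $A\mapsto\gamma\,(e^{\mathcal D}A)\,\gamma^T$, where $\gamma$ is any finite product of exponentials of symmetric matrices. These products form the connected group $GL_N^+$.

A finite union of subspaces preserved by all these maps is preserved by $e^{\mathcal D}$, and hence by $GL_N^+$. By connectedness, each maximal subspace in the union is invariant. Since $GL_N^+$ acts irreducibly on symmetric matrices, the first hypothesis holds. The second follows by taking $\gamma=\operatorname{diag}(r,1,\dots,1)$ with $r\to\infty$.

The theorem gives convergence at integer times, and the Markov property extends it to all times. The limit is stationary, and its sign-symmetric lift to the sphere is $\nu_N$. This proves Proposition 1(a).

For part (b), each step of Eq. (1) is almost surely invertible, since its determinant is a non-zero polynomial in the inputs. The $\xi_n$ are independent and centred, have the covariance of $G_1$, and have fourth moments bounded uniformly in $|\mathcal B|$. The diffusion approximation theorem [19, Theorem 11.2.3] therefore applies: the product of $\lfloor t/\epsilon\rfloor$ maps $A\mapsto A+\frac12\sqrt\epsilon\{A,\xi_n\}$ converges in law to $\Phi_t$, as a process on bounded time intervals. As $\Phi_t$ is invertible, (b) follows for bounded $n\epsilon$, uniformly in $E_0$.

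Given a tolerance, choose $t_0$ by part (a) such that $\langle g(f_t)\rangle$ is within this tolerance of $\int g\,d\nu_N$ for all $t\ge t_0$ and all starting points. For $n\epsilon>t_0$, apply the bounded-time result to the last $\lceil t_0/\epsilon\rceil$ steps. This proves (b) for all $n$. ∎

## Appendix B: Moment estimates

The matrix equations below are linear, so all polynomial moments are finite and the stochastic integrals are martingales.

**Proof of Lemma 1.** Put $T=\operatorname{tr}F$. By Eq. (3),

$$
dT=\operatorname{tr}(F\,dG)-\tfrac N4T\,dt,\qquad
d\|F\|^2=2\operatorname{tr}(F^2dG)+\big(\|F\|^2+\tfrac12T^2\big)dt.
$$

The quantity $X=\|F\|^2+T^2/N$ lies between $\|F\|^2$ and $2\|F\|^2$. Its drift is $(1+2/N)\|F\|^2$, and its quadratic variation rate is $8\|F^2+TF/N\|^2\le32X^2$. So $\log X$ has drift and diffusion coefficients bounded by absolute constants, which proves the first claim.

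For the second claim, write

$$
T_t=e^{-Nt/4}T_0+\int_0^te^{-N(t-r)/4}\operatorname{tr}(F_r\,dG_r).
$$

For $t\ge1$, the first term is at most $\sqrt Ne^{-N/4}\le CN^{-1/2}$ in modulus. By the Burkholder–Davis–Gundy inequality and the first claim, the integral has $L^q$ norm at most $C_qN^{-1/2}$. ∎

**Proof of Lemma 2.** For $s\le r\le s+\delta$, let $H_r=h_{s,r}F_sh_{s,r}^T$ and $A_r=F_r-H_r$. Equation (4) gives

$$
\frac d{dr}\langle\|H\|^2\rangle=\langle\|H\|^2+(\operatorname{tr}H)^2\rangle,\qquad
\frac d{dr}\langle(\operatorname{tr}H)^2\rangle=2\langle\|H\|^2\rangle.
$$

By Lemma 1 and Gronwall's inequality, $\langle\|H\|^2\rangle\le C$. Consequently $\langle(\operatorname{tr}H)^2\rangle\le C/N+C\delta\le C\delta$. Since $\langle(\operatorname{tr}F)^2\rangle\le C/N$, we get $\langle(\operatorname{tr}A)^2\rangle\le C\delta$.

The matrix $A$ starts at zero and satisfies $dA=\frac12\{A,dG\}-\frac N4A\,dr-\frac14\mathbf 1\operatorname{tr}H\,dr$. Hence

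$$
\frac d{dr}\langle\|A\|^2\rangle
=\big\langle\|A\|^2+\tfrac12(\operatorname{tr}A)^2-\tfrac12\operatorname{tr}A\operatorname{tr}H\big\rangle
\le\langle\|A\|^2\rangle+C\delta .
$$

Integrating over a time $\delta$ gives $\langle\|A\|^2\rangle\le C\delta^2$. ∎

**Proof of Lemma 3.** Let $r_1\ge\dots\ge r_N$ be the eigenvalues of $H=hh^T/N$. This matrix obeys Eq. (8) without its last term. So $P(z)=\det(1-zH)$ has drift

$$
-\tfrac12\big(v^2-\operatorname{tr}w^2\big)P=-\tfrac12z^2P''(z).
$$

Comparing coefficients, the elementary symmetric polynomials satisfy

$$
\langle e_j(r_1,\dots,r_N)\rangle=\binom NjN^{-j}e^{-j(j-1)\delta/2}.
$$

Since $r_j^j\le e_j$, we have $\|r_j\|_2\le\|r_j\|_j\le(e/j)\,e^{-(j-1)\delta/2}$ for $j\ge2$. Summing over $j>K$ gives

$$
\Big\langle\Big(\sum_{j>K}r_j\Big)^2\Big\rangle\le\frac{Ce^{-K\delta}}{K^2\delta^2},\qquad
\Big\langle\sum_{j>K}r_j^2\Big\rangle\le\frac{Ce^{-K\delta}}{K^2\delta}.\tag{11}
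$$

Let $\tilde h$ be $h$ with its $K$ largest singular values set to zero, breaking any ties by a uniformly random choice of basis. Put $R=\tilde hA\tilde h^T$. Then

$$
L=hAh^T-R=(h-\tilde h)Ah^T+\tilde hA(h-\tilde h)^T
$$

has rank at most $2K$. Also $\|R\|^2=\operatorname{tr}(AQAQ)$, where $Q=\tilde h^T\tilde h$.

The law of $Q$ is invariant under orthogonal conjugation, because that of $G$ is. Therefore

$$
\langle Q_{ij}Q_{kl}\rangle=q_1\delta_{ij}\delta_{kl}+q_2(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
$$

Positivity of $Q$ gives $0\le q_2=\langle Q_{12}^2\rangle\le\langle Q_{11}Q_{22}\rangle=q_1$. Taking traces gives $q_1\le\langle(\operatorname{tr}Q)^2\rangle/N^2$ and $q_2\le\langle\operatorname{tr}Q^2\rangle/N^2$, which are the two quantities bounded in Eq. (11). By independence,

$$
\langle\|R\|^2\rangle=(q_1+q_2)\langle\|A\|^2\rangle+q_2\langle(\operatorname{tr}A)^2\rangle,
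$$

and the lemma follows. ∎
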